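# Tracking Core Items When the Decay Function Is Chosen at Query Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a probabilistic-decaying stream, each item takes part in the analysis independently, with a probability that decreases with its age. Core items tracking asks for $k$ items of large expected utility. We ask whether one small summary can serve every decay function, named only when a query is made. We consider monotone submodular utilities with singleton values in a known range $[1,\Phi]$, and one non-increasing decay function shared by all items. For every fixed $\epsilon$ and every integer $r\ge1$, we give a one-pass algorithm that stores $k^{1+O_\epsilon(1/r)}\,\mathrm{polylog}(k)\log\Phi$ items and has ratio $(1/3-\epsilon)/r$ for all decay functions simultaneously. We also prove that every constant ratio requires space $k^{1+\Omega(1)}$, even if the summary is built offline. Thus, for polynomially bounded $\Phi$, a constant ratio is attainable in space $k^{1+\gamma}$ for every fixed $\gamma>0$, but not in space $k^{1+o(1)}$. Both results extend to any fixed number of item types, each with its own decay function.**

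## I. Introduction

A summary of a news feed or a sensor log has to forget old data. Zhao, Wang, Tao, Zhang and Lui [1] proposed to forget at random: an item of age $x$ takes part in the analysis with probability $h(x)$. Their *core items tracking* (CIT) problem is to maintain $k$ items that maximize the expected value of a monotone submodular utility. Insertion-only streams and sliding windows are special choices of $h$.

One motivation for this model is that the right window length is rarely known. The same difficulty arises for $h$. The algorithms of [1] need an item's decay when the item arrives. If a user later wants slower forgetting, or a different shape of decay, the relevant items may already be gone.

For sums, this difficulty has a classical solution. A decay function is a nonnegative combination of windows, so one sketch for window sums estimates every decayed sum [2]. Similar reductions hold for other aggregates [3], [4]. They do not apply to CIT, because expected utility is not linear in $h$ and the best old items depend on which newer items accompany them. This raises the following question.

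*Can core items be tracked without knowing the decay function, and how much memory does that take?*

We show that they can, in space independent of the stream length. We also show that this costs polynomially more than a sliding window, for which $O_\epsilon(k\log^2(k\Phi))$ items suffice [5]. The following statements concern one decay function shared by all items, and singleton utilities in a known range $[1,\Phi]$.

- We design OblCIT, a one-pass algorithm with ratio $1/3-\epsilon$ for all non-increasing decay functions at once. It stores $k^{O_\epsilon(1)}\log\Phi$ items. This ratio equals the best one we know of in the literature for a single sliding window in space independent of the window length [5]. More generally, OblCIT has ratio $(1/3-\epsilon)/r$ with $k^{1+O_\epsilon(1/r)}\,\mathrm{polylog}(k)\log\Phi$ items. (Sections III–V)
- We prove that every constant ratio $\alpha$ requires space $k^{1+\Omega(\alpha^6/\log(2/\alpha))}$. For coverage functions, we prove that space $k\,\mathrm{polylog}(k)$ admits no constant ratio. (Section VI)
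- These bounds determine the trade-off up to a polynomial. For $\Phi=k$ and $\log^8k\le R\le k$, the best ratio attainable with $O(kR)$ items lies between $\Omega(\rho)$ and $O(\rho^{1/7})$, where $\rho=\log R/\log k$. (Section VI)

The results are theoretical. The exponent in the upper bound is a large constant, and we report no experiments.

## II. Preliminaries

### A. Notations

**Data Stream.** The stream consists of distinct items $e_1,e_2,\ldots$ with non-decreasing integer timestamps $t_e$. We call $i$ the *position* of $e_i$. Each item has a *type* $\kappa(e)\in[c]$, visible on arrival. The main case is $c=1$.

**Utility Function.** The function $f$ is monotone and submodular, with $f(\emptyset)=0$. We assume $1\le f(\{e\})\le\Phi$ for a known $\Phi\ge2$. An oracle evaluates $f$ on any set of items in memory, including sets larger than $k$. For any set function $G$, we write $G(A\mid B)=G(A\cup B)-G(B)$.

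### B. Decay-Oblivious Core Items Tracking

**Problem 1.** *A budget $k\ge2$ is given in advance. A query at time $t$ names non-increasing functions $h_1,\ldots,h_c\colon\mathbb Z_{\ge0}\to[0,1]$. Each item seen so far belongs to a random set $\mathcal D$ independently with probability $p_e=h_{\kappa(e)}(t-t_e)$. The algorithm must report a set $S$ of at most $k$ of these items, so as to maximize*
$$F_p(S)=\mathbb E[f(S\cap\mathcal D)].$$

The optimum over all items seen so far is denoted $\mathrm{OPT}_p$. The objective is that of [1]. There, every item may have its own decay function, known on arrival. Here, items of one type share a function, which is unknown until the query.

## III. A Level Framework

Fix $\epsilon\in(0,1/3)$ and an integer $r\ge1$, and let $\delta=1/\lceil6/\epsilon\rceil$. In this section we describe a query by a non-decreasing assignment of levels to positions.

### A. Copies

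A *copy* of $e$ is a pair $(e,\pi)$ with $\pi\in[0,1]$. It is *legal* for a query if $\pi\le p_e$. Draw independent uniform numbers $\xi_e\in[0,1)$, and define for a set $A$ of copies
$$G(A)=\mathbb E\big[f(\{e:\xi_e<\pi\text{ for some }(e,\pi)\in A\})\big].$$
This nested coupling plays the role of the shrinking Bernoulli sets of [1]. The function $G$ does not depend on the query.

**Lemma 1.**

*(a) $G$ is monotone and submodular, and $G((e,\pi)\mid A)$ is non-decreasing in $\pi$.*

*(b) If all copies in $A$ are legal and $S$ is the set of their items, then $F_p(S)\ge G(A)$.*

*(c) Suppose the copies in $A$ have distinct items. If $A'$ arises by multiplying each probability by a factor in $[1-\delta,1]$, then $G(A')\ge(1-\delta)G(A)$.*

*(d) Let $Z$ consist of at most $k$ copies of distinct items that do not occur in $A$, each with probability at most $\delta/k$. Then*
$$G(A\cup Z)\ge(1-\delta)\Big(G(A)+\sum_{(e,\pi)\in Z}\pi f(\{e\})\Big).$$

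*Proof.* Parts (a) and (b) hold for each outcome of $\xi$.

For (c), write $G(A)$ as a sum of successive marginal gains. Each term is the probability of a copy times the expected gain of its item over the earlier realized items. Passing to $A'$ multiplies the first factor by at least $1-\delta$ and does not decrease the second.

For (d), with probability at least $1-\delta$ no item of $Z$ is realized, and the conditional expectation is then $G(A)$. For each $(e,\pi)\in Z$, with probability at least $(1-\delta)\pi$ the item $e$ is the only realized item of $Z$, and the utility is then at least $f(\{e\})$. These events are disjoint. ∎

### B. Ladders and Staircases

Let $g$ be the least integer with $(1-\delta)^{g-1}\le\delta/k$. Put $\pi_0=0$ and $\pi_i=(1-\delta)^{g-i}$ for $i\in[g]$. For a given query, an item is *heavy* if $p_e\ge\pi_1$, and *light* otherwise. By Lemma 1(d), light items are almost additive, and we treat them separately.

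Let $w=\lceil(cg+1)/r\rceil$. A *ladder* is a sequence $x^1,\ldots,x^w\in\{0,\ldots,g\}^c$ in which each vector arises from the previous one by increasing one coordinate by one. There are at most $(g+1)^cc^w$ ladders. Given a ladder, the *level-$m$ copy* of $e$ is
$$e^m=\big(e,\ \pi_{x^m_{\kappa(e)}}\big).$$

**Definition 1.** *A staircase is a set $O=\{e_i^{\lambda(i)}:i\in I\}$ of at most $k$ copies with positive probabilities, where $\lambda\colon I\to[w]$ is non-decreasing. It supports every copy $e_j^{\lambda(i)}$ with $i\in I$ and $j\ge i$.*

**Lemma 2.** *Fix a query and a set $S_1$ of at most $k$ heavy items. For some ladder there is a staircase $O$ such that $|O|\le|S_1|$, $G(O)\ge(1-\delta)F_p(S_1)/r$, and every supported copy of an item seen so far is legal.*

*Proof.* For each position $i$, define a vector $x(i)$ by
$$x_a(i)=\max\{y:\pi_y\le h_a(t-t_{e_i})\},\qquad a\in[c].$$
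These vectors are coordinatewise non-decreasing in $i$. They therefore lie on one maximal chain of $\{0,\ldots,g\}^c$. The chain has $cg+1$ vectors and can be covered by $r$ ladders.

Round the probability of each item of $S_1$ down to the grid. By Lemma 1(c), the resulting copies have value at least $(1-\delta)F_p(S_1)$. By subadditivity, for one of the $r$ ladders, the copies whose vectors $x(i)$ lie in that ladder retain a $1/r$ fraction of this value. They form $O$, with $\lambda$ defined by $x^{\lambda(i)}=x(i)$. Supported copies are legal because $x(i)\le x(j)$ whenever $i\le j$. ∎

## IV. A Building Block for One Level

Fix a ladder, a value guess $v$, and a threshold $\tau\ge v/(6k)$. Call an item *oversized* if $f(\{e\})>v/\pi_1$. A staircase of value at most $v$ contains no copy of an oversized item.

For copies $z$ of all other items, we use a fixed estimate $\tilde G$ satisfying
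$$|\tilde G(z\mid A)-G(z\mid A)|\le\delta\tau.\tag{1}$$
One may take $\tilde G=G$. Section V-E obtains the estimates by sampling.

The building block is a smooth histogram [7] of threshold-greedy runs [6], as in [5], [8]. It has a start position $b$, a *base* $B$ of copies, a level $m$, and a cap $W\le v$. Each *checkpoint* $a$ has a list $X_a$ of copies with scores. Let $\sigma(X)$ be the total score of a list $X$. The *height* of $a$ is $\min\{\sigma(X_a),W\}$.

**Alg. 1: $H(b,B,m,W)$, processing $e_i$ for $i\ge b$**

1. Create checkpoint $i$ with an empty list.
2. Unless $e_i$ is oversized, test it at every checkpoint $a$ with $\sigma(X_a)<W$. If $\tilde G(e_i^m\mid B\cup X_a)\ge\tau$, append $e_i^m$ to $X_a$ with this estimate as its score.
3. While three consecutive checkpoints $a<a'<a''$ satisfy $\mathrm{height}(a'')>\mathrm{height}(a)-\delta W$, delete the middle checkpoint of the leftmost such triple.

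After Step 3, heights drop by at least $\delta W$ over every two checkpoints. Hence there are always fewer than $K=2/\delta+4$ checkpoints. Every list has at most $6k+1$ copies. The first and the newest checkpoints are always present.

**Lemma 3.** *Consider $H(b,B,m,W)$ after position $b'$, and let $b\le i\le b'$. Let $a$ be the last checkpoint at or before $i$. Let $Y$ be the list of the first checkpoint at or after $i$. If $\sigma(Y)<(1-\delta)W$, then*
$$G(O'\mid B\cup Y)\le(1+\delta)\big(\sigma(Y)+\delta W+\tau|O'|\big)$$
*for every set $O'$ of copies $e_j^\ell$ with $a\le j\le b'$, $\ell\le m$, and $e_j$ not oversized.*

*Proof.* Let $a'$ be the checkpoint of $Y$. If $a=a'$, put $X=\emptyset$.

Otherwise $a<i<a'$, so $a$ and $a'$ became consecutive through a deletion, after $e_{a'}$ had arrived. Let $X$ be the list of $a$ at that moment. Lists only grow, so the deletion rule gives
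$$\min\{\sigma(X),W\}<\sigma(Y)+\delta W<W.$$

In both cases $\sigma(X)\le\sigma(Y)+\delta W$, and neither $X$ nor $Y$ has reached the cap. Thus every relevant $e_j^m$ was tested for $X$ (if $j<a'$) or for $Y$ (if $j\ge a'$). Whether it was accepted or rejected, its gain over $B\cup X\cup Y$ is at most $(1+\delta)\tau$. By Lemma 1(a), the same holds for $e_j^\ell$. Therefore
$$G(O'\mid B\cup Y)\le G(X\mid B)+(1+\delta)\tau|O'|.$$
Finally, $G(X\mid B)\le(1+\delta)\sigma(X)$ by (1), because all scores are at least $\tau$. ∎

## V. A Streaming Algorithm for All Decays

### A. Basic Idea

We would like to cut the stream into intervals and use one histogram on each, with the solution of the earlier intervals as its base. The natural cuts are the positions where the query changes level. In a stream of length $T$ there can be about $T^w$ choices for them.

We instead use only cuts that some histogram has retained. Consider an interval, and the level of the optimum near its right end, measured by value. If the histogram at that level has a checkpoint that divides the value of the optimum evenly enough, we cut there and recurse. Otherwise almost all of that value lies between two consecutive checkpoints, and Lemma 3 applies.

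Each cut is one of only $K$ choices. Since the cuts are balanced, the whole recursion has a description of $O_\delta(w)$ bits. The algorithm follows all descriptions in parallel.

### B. Plans and Machines

Put $\nu=2w/\delta^2$ and $W_j=(1-\delta)^jv$. Let $J$ be the largest integer with $(1-\delta)^{-J}\le w/\delta^2$.

**Definition 2.** *A plan is an ordered full binary tree with at most $\nu$ nodes. Each node has a level in $[w]$ and a scale in $\{0,\ldots,J\}$. For each $j$, at most $N_j=(1-\delta)^{-j-1}$ nodes have scale $j$, and their levels are non-decreasing in preorder.*

**Lemma 4.** *There are $2^{O(w/\delta^3)}$ plans.*

*Proof.* There are at most $2^\nu$ tree shapes. If $n$ nodes have scale $j$, then they and their levels can be chosen in at most $\binom\nu n\binom{w+n-1}n\le\binom{2\nu}n^2$ ways.

Let $y_j=(1-\delta)^{J-j}\le1$. Then $N_j\le\nu y_j$, and hence
$$\sum_{n\le N_j}\binom{2\nu}{n}\le y_j^{-N_j}(1+y_j)^{2\nu}\le\exp\big(\nu y_j(2+\ln(1/y_j))\big).$$
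Square this bound and multiply over $j$. The claim follows from $\sum_jy_j(2+\ln(1/y_j))=O(1/\delta)$. ∎

Let $\Pi$ be a plan or a subtree of one. The following *machine* reads the stream from position $b$ and maintains lists called *candidates*.

**Alg. 2: $\mathcal M(\Pi,b,B)$**

1. Run $H(b,B,m,W_j)$, where $m$ and $j$ are the level and scale of the root of $\Pi$.
2. If $\Pi$ is a leaf, the candidates are the empty list and the current lists of this histogram.
3. Otherwise let $\Pi_L$ and $\Pi_R$ be the two subtrees.
   - Run the *left machine* $\mathcal M(\Pi_L,b,B)$.
   - Just before each position $a>b$, start a *right machine* $\mathcal M(\Pi_R,a,B\cup Y)$ for every current candidate $Y$ of the left machine. Store a frozen copy of $Y$ with it.
   - Discard these right machines when checkpoint $a$ is deleted from the histogram of Step 1.
   - The candidates are the concatenations $YY'$, where $Y'$ is a candidate of a surviving right machine and $Y$ is the list stored with it.

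In a candidate of $\mathcal M(\Pi,1,\emptyset)$, positions strictly increase. Each score is at least $\tau$ and estimates the gain of its copy over all preceding copies. By (1), every prefix $Y$ of a candidate satisfies
$$(1-\delta)\sigma(Y)\le G(Y)\le(1+\delta)\sigma(Y).\tag{2}$$

### C. The OblCIT Algorithm

**Alg. 3: OblCIT**

• **Processing.** Run $\mathcal M(\Pi,1,\emptyset)$ for every combination of

- a ladder and a plan $\Pi$;
- an integer power $v$ of $1-\delta$ in $[\pi_1,2k\Phi]$;
- a threshold $\tau=(1-\delta)^iv/3$ with $i\in\mathbb Z_{\ge0}$ and $\tau\ge v/(6k)$.

Also divide the items into *buckets* by their type and by $\lfloor\log_{1/(1-\delta)}f(\{e\})\rfloor$. Keep the $k$ most recent items of each bucket in a buffer.

• **Querying.** Put $\phi(e)=\min\{p_e,\pi_1\}f(\{e\})$, extended additively to sets. Consider the empty list and every prefix $Y$ of a candidate that has at most $k$ copies, all legal. For each, let $Z$ maximize $\phi(Z)$ among sets of at most $k-|Y|$ buffered items that do not occur in $Y$. Report the items of the pair maximizing $\sigma(Y)+\phi(Z)$.

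### D. Theoretical Analysis

**Lemma 5.** *Let $O$ be a staircase within the first $T$ positions, with $(1-\delta)v<G(O)\le v$. For some plan $\Pi$, the machine $\mathcal M(\Pi,1,\emptyset)$ has, after position $T$, a candidate $Y$ whose copies are all supported by $O$ and which satisfies*
$$2\sigma(Y)+\tau|O|\ge(1-7\delta)v.$$

*Proof.* Write $O=\{e_i^{\lambda(i)}:i\in I\}$. Give position $i\in I$ a *weight* equal to the gain of its copy over the earlier copies of $O$. Other positions have weight zero. The total weight is $G(O)$. By submodularity, the value of every subset of $O$ is at least its weight.

*Step 1: constructing the tree.* We define a recursion that takes an interval $[b,b']$ of weight $\omega>0$ and a base $B$. It creates a node and returns a list. We start with $[1,T]$ and $B=\emptyset$.

The node receives the scale $j$ with $W_{j+1}<\omega\le W_j$. It is *large* if $\omega>\delta v/w$, and *small* otherwise.

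For a large node, let $i^-\le i$ be the first positions at which the weight accumulated from $b$ reaches $\delta\omega$ and $(1-\delta)\omega$, respectively. For a small node, let $i$ be the first position of $I\cap[b,b']$. In both cases $i\in I$, and the node receives level $m=\lambda(i)$.

Consider $H(b,B,m,W_j)$ after position $b'$. There are four cases.

1. *The node is large, and there is a checkpoint $a\in(i^-,i]$.* Recurse on $[b,a-1]$ with base $B$, obtaining $Y_L$. Then recurse on $[a,b']$ with base $B\cup Y_L$, obtaining $Y_R$. Return $Y_LY_R$.
2. *The node is large, and there is no such checkpoint.* The node is a leaf. Its *core* is the part of $O$ in $[i^-,i]$.
3. *The node is small, and $\lambda$ is constant on $I\cap[b,b']$.* The node is a leaf. Its core is the part of $O$ in $[b,b']$.
4. *The node is small, and $\lambda$ is not constant there.* The node is a *lost* leaf and returns the empty list.

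In Cases 2 and 3, return the list of the first checkpoint at or after $i$. Its copies are supported by $O$. The core has weight at least $(1-2\delta)\omega$. It also meets the conditions on $O'$ in Lemma 3: its levels are at most $m$, and none of its positions precedes the last checkpoint at or before $i$.

*Step 2: the tree is a plan.* In Case 1, both children have weight in $[\delta\omega,(1-\delta)\omega]$. So every node has weight greater than $\delta^2v/w$. Hence all scales are at most $J$, there are fewer than $w/\delta^2$ leaves, and there are at most $\nu$ nodes.

A child has a strictly larger scale than its parent. Nodes of scale $j$ therefore have disjoint intervals, each of weight greater than $W_{j+1}$, so there are at most $N_j$ of them. Preorder visits these intervals from left to right. Each node's level is a value of $\lambda$ in its own interval, so their levels are non-decreasing. Thus the tree is a plan $\Pi$.

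By induction from the leaves, the list returned for $[b,b']$ is a candidate of the corresponding machine after position $b'$. Indeed, in Case 1, $Y_L$ is a left candidate just before position $a$. The right machine started from it survives through $b'$, because checkpoint $a$ does. So the list $Y$ returned at the root is a candidate of $\mathcal M(\Pi,1,\emptyset)$.

*Step 3: bounding the score.* Each lost leaf contains its own increase of $\lambda$. There are fewer than $w$ such leaves, and their total weight is at most $\delta v$.

For any other leaf $u$, denote its weight, cap, base, list and core by $\omega_u$, $\hat W_u$, $B_u$, $Y_u$ and $O_u$. Call $u$ *full* if $\sigma(Y_u)\ge(1-\delta)\hat W_u$. A full leaf satisfies
$$(1-3\delta)\omega_u\le\sigma(Y_u).\tag{3}$$

Let $\mathcal C$ be the set of leaves that are neither lost nor full. Their caps sum to at most $v/(1-\delta)\le2v$. Since $B_u\cup Y_u\subseteq Y$, Lemma 3 and (2) give
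$$
\begin{aligned}
(1-2\delta)\sum_{u\in\mathcal C}\omega_u
&\le G\Big(\bigcup_{u\in\mathcal C}O_u\Big)
\le G(Y)+\sum_{u\in\mathcal C}G(O_u\mid B_u\cup Y_u)\\
&\le(1+\delta)\Big(\sigma(Y)+\sum_{u\in\mathcal C}\sigma(Y_u)+2\delta v+\tau|O|\Big).
\end{aligned}
$$
Divide by $1+\delta$ and add (3) over the full leaves. The scores of all leaves sum to $\sigma(Y)$, so
$$(1-3\delta)(G(O)-\delta v)\le2\sigma(Y)+2\delta v+\tau|O|.$$
The left side is at least $(1-3\delta)(1-2\delta)v\ge(1-5\delta)v$. ∎

Step 3 charges each leaf only to its own increment, as in the analysis of the locally greedy algorithm [9]. This is why the loss does not grow with the depth of the tree.

**Theorem 1.** *With estimates satisfying (1), OblCIT answers every query of Problem 1, at every time, with ratio $(1/3-\epsilon)/r$.*

*Proof.* By (2) and Lemma 1(b), (d), the items of any pair $(Y,Z)$ considered by the algorithm have expected utility at least $(1-\delta)^2(\sigma(Y)+\phi(Z))$. It suffices to exhibit one good pair.

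Split an optimal set into its light part $S_0$ and its heavy part $S_1$. By subadditivity,
$$\mathrm{OPT}_p\le\phi(S_0)+F_p(S_1).$$

If $S_1$ is empty, let $Y$ be empty. Otherwise take $O$ from Lemma 2. Since $\pi_1\le G(O)\le k\Phi$, the algorithm has guesses with
$$(1-\delta)v<G(O)\le v,\qquad(1-\delta)v/3<\tau|O|\le v/3.$$
Lemma 5 gives a legal candidate of score at least $(1/3-4\delta)v$. Let $Y$ be its first $|O|$ copies, or the whole candidate if it is shorter. All scores are at least $\tau$, so in either case
$$\sigma(Y)\ge(1/3-4\delta)v\ge(1/3-5\delta)F_p(S_1)/r.$$

The copies of $Y$ are legal and have positive probabilities, so their items are heavy and lie outside $S_0$. Also $|Y|+|S_0|\le k$.

Suppose $d\ge1$ items of $S_0$ in some bucket are missing from the buffer. The buffer then holds $k$ more recent items of that bucket, and at least $d$ of them occur in neither $Y$ nor $S_0$. Replacing a missing item by one of these retains a $1-\delta$ fraction of its $\phi$-value. Hence $\phi(Z)\ge(1-\delta)\phi(S_0)$.

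The ratio is therefore at least $(1-\delta)^2(1/3-5\delta)/r\ge(1/3-6\delta)/r$. ∎

**Theorem 2.** *For fixed $\epsilon$ and $c$, OblCIT stores*
$$O\Big(k^{\,1+O(\epsilon^{-4}c\log(2c)/r)}\,\log^{c+2}k\,\log\Phi\Big)$$
*items and numbers, regardless of the stream length.*

*Proof.* We claim that a machine whose tree has $n$ nodes has at most $K^n$ candidates and contains at most $nK^n$ histograms. This is clear for a leaf.

If the subtrees have $n_L$ and $n_R$ nodes, there are at most $K^{1+n_L}$ right machines. They yield at most $K^{1+n_L+n_R}=K^n$ candidates. The number of histograms is at most
$$1+n_LK^{n_L}+K^{1+n_L}n_RK^{n_R}\le nK^n.$$

Every base and every frozen list is a concatenation of at most $\nu$ histogram lists. With Lemma 4, all plans together use space $k\,2^{O(w/\delta^3)}$.

Multiply by the $(g+1)^cc^w$ ladders, the $O(\log(k\Phi))$ values of $v$, and the $O(\log k)$ values of $\tau$. Then substitute $g=O(\delta^{-1}\log(k/\delta))$ and $w\le1+(cg+1)/r$. The buffer adds $O(k\log\Phi)$ items. ∎

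### E. OblCIT Implementation

With $\tilde G=G$ the algorithm is deterministic, but evaluating $G$ by enumeration takes exponentially many oracle calls. As in [1], we use sampling instead.

Let $\Lambda$ be the space bound of Theorem 2, and let $\eta\in(0,1)$. Position $i$ requires at most $\Lambda$ estimates, and all their arguments are known at the start of the step. Draw fresh outcomes of $\xi$ on the items in memory, one outcome at a time. Use each outcome for all estimates, keeping one running sum per estimate.

A sampled gain lies in $[0,v/\pi_1]$, and $v/(\pi_1\delta\tau)=O(k^2/\delta^2)$. By Hoeffding's inequality, $O(k^4\delta^{-4}\log(2\Lambda i/\eta))$ outcomes make all estimates of the step satisfy (1), except with probability $\eta/(2i^2)$.

A given pair $(z,A)$ is requested only in the step in which the item of $z$ arrives, and equal requests receive equal answers. Assigning the true gain to all unrequested pairs therefore defines a single function $\tilde G$, as Lemma 5 requires.

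Thus, with probability at least $1-\eta$, Theorem 1 holds for all times and all queries simultaneously. Processing $e_i$ takes $O_\epsilon(\Lambda k^4\log(2\Lambda i/\eta))$ oracle calls.

## VI. Space Lower Bounds

In this section an algorithm may know $f$ completely, use free random bits and unlimited time, and see the whole stream at once. Only the memory retained between the stream and the query is counted. It must always report at most $k$ items that occurred in the stream. It has *ratio $\alpha$* if its expected value is at least $\alpha\,\mathrm{OPT}_p$ for each fixed stream and query.

Our bounds on *space* apply to the number of bits retained. For an algorithm that reports only items it has stored, they also apply to the number of stored items. The notation below is independent of Sections III–V.

### A. Decay Functions as Switches

Fix an integer $s\ge2$. At each age $d$, a decay function can take either of the values $s^{-d}$ and $s^{-d-1}$, and it is non-increasing whatever the choices are. A query can therefore switch $\Theta(\log_sk)$ groups of items nearly on or off, independently of one another.

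We design utilities for which exponentially many switch settings each need their own items. Under any one setting, the items intended for the other settings fall mostly in a region of small value.

**Definition 3.** *An $(s,w,M)$-gadget consists of positive integers $q,n\le w$, a finite set $\Omega$, and the following data for each $u\in[M]$:*

- *a set $Q_u\subseteq[w]$ of $q$ switches;*
- *a region $C_u\subseteq\Omega$;*
- *pairwise disjoint $n$-element sets $O_{u,j}\subseteq\Omega$ for $j\in Q_u$, with union $O_u$.*

*We require two properties.*

*(G1) If $u'\ne u$ and $j\in Q_u\cap Q_{u'}$, then $|O_{u',j}\setminus C_u|\le2n/s$.*

*(G2) For every positive multiple $L$ of $s$, there is a matroid on $\Omega\times[L]$ in which every $O_u\times[L]$ is independent and every $C_u\times[L]$ has rank at most $2qnL/s$.*

**Lemma 6.** *Let $s\ge24/\alpha$ and $D=\lfloor\frac12\log_sk\rfloor$. If an $(s,w,M)$-gadget exists with $w\le\min\{cD,\sqrt k\}$, then ratio $\alpha$ requires space at least $\alpha kM/8-1$. The hard streams have $\Phi\le k$ and at most $kM$ items. If the matroid is free, the utility is a coverage function.*

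*Proof.* Let $L=s^D\lfloor k/(qs^D)\rfloor$ and $N=qnL$. Since $qs^D\le k$, we have $k/2\le qL\le k$, and hence $nk\le2N$.

*The stream.* Assign to the switches distinct pairs (type, age) in $[c]\times\{0,\ldots,D-1\}$. For each $u\in[M]$, $j\in Q_u$ and $z\in[L]$, create a *slot* owned by $u$, with the type and age of $j$.

If that age is $d$, divide $[L]$ into consecutive blocks of size $s^d$. The slot covers $O_{u,j}\times Z$, where $Z$ is the block containing $z$. It thus covers $ns^d\le k$ elements.

The ground set has two items per slot, and both cover the slot's set. The utility of a set of items is the matroid rank of the union of what they cover. The stream contains one item from each slot, chosen by an independent fair coin, in order of decreasing age.

*The queries.* Query $u$ sets $h_a(d)=s^{-d}$ if $(a,d)$ is assigned to a switch in $Q_u$. Otherwise it sets $h_a(d)=s^{-d-1}$.

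The $qL\le k$ stream items owned by $u$ cover each element of $O_u\times[L]$ with probability $1-(1-s^{-d})^{s^d}\ge1/2$, for the appropriate $d$. This set is independent, so the optimum is at least $N/2$.

For each item, consider the expected number of elements it covers outside $C_u\times[L]$.

- If the item is owned by $u$, this number is at most $n$.
- If its switch is outside $Q_u$, the number is at most $n/s$.
- Otherwise it is at most $2n/s$, by (G1).

An answer with $n_u$ items owned by $u$ therefore has value at most
$$\frac{2N}s+\frac{2nk}s+n\,n_u\le\frac{6N}s+\frac{2N}k\,n_u.$$
Since $6/s\le\alpha/4$, ratio $\alpha$ forces $\mathbb E[n_u]\ge\alpha k/8$. Let $U$ be the union of the answers that one memory state gives to all $M$ queries. Each item has one owner, so $\mathbb E|U|\ge\alpha kM/8$. This proves the bound on stored items.

*Bits.* Suppose $\mu$ bits are retained, and fix all random bits of the algorithm. Each of the $2^\mu$ memory states determines a set $U$, which must be contained in the stream whenever that state occurs. A fixed set of at least $\mu+i$ items is contained in the stream with probability at most $2^{-\mu-i}$. Hence $\Pr[|U|\ge\mu+i]\le2^{-i}$, and $\mathbb E|U|\le\mu+1$. ∎

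Both of our gadgets use the following standard set system.

**Lemma 7.** *For integers $q\ge1$ and $A\ge2$, a set of size $qA$ has $\lfloor e^{q/(6A)}\rfloor$ subsets of size $q$ whose pairwise intersections have size at most $2q/A$.*

*Proof.* Take the graphs of independent uniformly random maps $[q]\to[A]$. By the Chernoff bound, a given pair violates the condition with probability at most $e^{-q/(3A)}$. A union bound finishes the proof. ∎

### B. Submodular Utilities

The matroid below belongs to the family introduced by Balcan and Harvey [11]. We include their uncrossing argument for completeness.

**Lemma 8.** *For every $q\ge1$ there is an $(s,w,M)$-gadget with $w=2s^3q$ and $M=\lfloor e^{q/(12s^3)}\rfloor$.*

*Proof.* Lemma 7 gives $q$-element sets $Q_u\subseteq[w]$ with pairwise intersections at most $q/s^3$. It also gives $q$-element sets $P_u\subseteq[qs]$ with pairwise intersections at most $2q/s$. Put $n=q$ and
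$$\Omega=[w]\times[qs],\qquad O_{u,j}=\{j\}\times P_u,\qquad C_u=Q_u\times([qs]\setminus P_u).$$
For $j\in Q_u\cap Q_{u'}$, we have $O_{u',j}\setminus C_u=\{j\}\times(P_{u'}\cap P_u)$. This proves (G1).

For (G2), let $N=q^2L$, $\bar C_u=C_u\times[L]$ and $\bar O_u=O_u\times[L]$. Then $\bar O_u\cap\bar C_u=\emptyset$, and for $u\ne u'$,
$$|\bar C_u\cap\bar C_{u'}|\le N/s^2,\qquad|\bar O_u\cap\bar C_{u'}|\le N/s^3.\tag{4}$$

For $E\subseteq[M]$, let $\bar C(E)=\bigcup_{u\in E}\bar C_u$, and define the integer
$$\beta(E)=\frac{2N|E|}s-\sum_{u\in E}|\bar C_u|+|\bar C(E)|.$$
If $|E|\le2s$, then (4) gives
$$\beta(E)\ge\frac{2N|E|}s-\binom{|E|}2\frac N{s^2}\ge\frac{N|E|}s.\tag{5}$$
Call $I$ independent if $|I|\le N$ and $|I\cap\bar C(E)|\le\beta(E)$ for all $E$ with $|E|\le2s$. This family contains $\emptyset$ and is closed under taking subsets.

To check the exchange axiom, let $I$ and $I'$ be independent with $|I|<|I'|$. The slack $\beta(E)-|I\cap\bar C(E)|$ is a modular function of $E$ plus $|\bar C(E)\setminus I|$, so it is submodular. Call $E$ *tight* if $|E|\le2s$ and its slack is zero. The empty set is tight.

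Since $|I|<N$, inequality (5) shows that every tight set has fewer than $s$ members. The union and the intersection of two tight sets therefore have nonnegative slack, and submodularity makes both tight. So one tight set $E^*$ contains all the others.

Now $|I'\cap\bar C(E^*)|\le\beta(E^*)=|I\cap\bar C(E^*)|$. Thus some $x\in I'\setminus I$ lies outside $\bar C(E^*)$. This element occurs in no tight constraint, so $I\cup\{x\}$ is independent.

By (4) and (5), each $\bar O_u$ is independent. The rank of $\bar C_u$ is at most $\beta(\{u\})=2N/s$. ∎

**Theorem 3.** *Let $\alpha\in(0,1]$, $s=\lceil24/\alpha\rceil$ and $1\le c\le k^{1/4}$. Every algorithm with ratio $\alpha$ for Problem 1 requires space at least*
$$\frac{\alpha}{50}\,k^{\,1+c/(96s^6\ln s)}-1,$$
*even for $\Phi\le k$ and streams of at most $k^{1+c}$ items.*

*Proof.* Take $D$ as in Lemma 6, and let $q=\lfloor cD/(2s^3)\rfloor$ and $M=\lfloor e^{q/(12s^3)}\rfloor$. We have $cD\le\sqrt k$ and $M\le k^c$.

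If $q\ge1$, Lemmas 6 and 8 give the lower bound $\alpha kM/8-1$. If $q=0$, then $M=1$. In that case use $k$ slots covering distinct single elements, and no decay. The answer has expected size at least $\alpha k$, and the last step of Lemma 6 gives the same bound.

It remains to check that
$$\frac q{12s^3}\ge\frac{c\log_sk}{96s^6}-1.$$
If $D\ge1$, this follows from $D\ge\frac14\log_sk$. If $D=0$, then $k<s^2$ and $c<\sqrt s$, so the right side is negative. Hence $M\ge k^{c/(96s^6\ln s)}/(2e)$, and $16e<50$. ∎

In particular, for a fixed ratio, the exponent must grow at least linearly with the number of types.

### C. Coverage Utilities

Maximum coverage is the running example of [1]. Near-linear space is insufficient there too.

**Theorem 4.** *Fix $\alpha\in(0,1]$ and let $s=\lceil24/\alpha\rceil$. For all sufficiently large $k$, ratio $\alpha$ requires space*
$$k\exp\big(\Omega_\alpha((\log k)^{1/s^2})\big),$$
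*even for coverage functions with $c=1$, $\Phi\le k$, and streams of at most $k^2$ items.*

*Proof.* Take $D$ as in Lemma 6, and let $\ell=\lfloor D^{1/s^2}/s\rfloor$ and $\Sigma=[\ell s]$. Lemma 7 gives $M=\lfloor e^{\ell/(6s)}\rfloor\le k$ sets $P_u\subseteq\Sigma$ of size $\ell$, with pairwise intersections at most $2\ell/s$.

The switches are the words in $\Sigma^{s^2}$, so $w\le D$. Write $x^{i\leftarrow a}$ for the word $x$ with its $i$-th letter replaced by $a$. Define
$$\Omega=\Sigma^{s^2}\times\Sigma,\qquad Q_u=(\Sigma\setminus P_u)^{s^2},\qquad C_u=Q_u\times\Sigma,$$
$$O_{u,x}=\{(x^{i\leftarrow a},x_i):i\in[s^2],\ a\in P_u\}\qquad(x\in Q_u).$$

The word $x^{i\leftarrow a}$ has exactly one letter in $P_u$. For fixed $u$, an element of $O_{u,x}$ therefore determines $i$, $a$ and $x$. So these sets are disjoint and have size $n=s^2\ell\le w$.

If $x\in Q_u\cap Q_{u'}$, an element of $O_{u',x}$ lies outside $C_u$ exactly when $a\in P_u\cap P_{u'}$. This gives (G1).

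With $q=|Q_u|$, we have $|C_u|=q\ell s=qn/s$, so the free matroid satisfies (G2). Lemma 6 now gives the bound. ∎

### D. The Trade-off

**Corollary 1.** *Let $c=1$, $\Phi=k$ and $\log^8k\le R\le k$, and put $\rho=\log R/\log k$. Among one-pass algorithms that store $O(kR)$ items and report only stored items, the best ratio is $\Omega(\rho)$ and $O(\rho^{1/7})$.*

*Proof.* For the first claim, apply Theorems 1 and 2 with $\epsilon=1/6$. Choose $r=O(1/\rho)$ large enough that the factor $k^{O(1/r)}$ is at most $\sqrt R$. The logarithmic factors contribute $\log^4k\le\sqrt R$.

For the second, a ratio $\alpha\le1/\log k$ is already at most $\rho$. For larger $\alpha$, Theorem 3 gives $k^{1/(96s^6\ln s)}=O(R\log k)$. Taking logarithms yields $s^{-7}=O(\rho)$, so $\alpha=O(\rho^{1/7})$. ∎

## VII. Related Work

**Streaming Submodular Optimization.** For insertion-only streams, ratio $1/2-\epsilon$ is attainable [6], and $1/2$ is optimal in small space [12]. For sliding windows, Chen et al. [8] and Epasto et al. [5] use smooth histograms. Lemma 3 is a version of their argument relative to a base, and the constant $1/3$ comes from [5]. The new algorithmic steps here are the recursion on retained checkpoints and the bound on the number of plans.

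**Decays Known on Arrival.** For item-specific exponential decays, [1] obtains $1/2-\epsilon$ in space proportional to the maximum lifetime. It also obtains $1/4-\epsilon$ with fewer instances, assuming a subroutine that restores discarded ones. For known lifespans, [13] obtains $1/3-\epsilon$ while storing all active items. Blank et al. [14] study other problems with known expiration times. These models allow a different decay for every item, so Problem 1 with a fixed number of types is incomparable with them.

**Time-Decaying Aggregates.** Reductions from general decays to windows appear in [2]–[4]. Braverman et al. [15] give coresets for polynomial decay and clustering algorithms for exponential decay. We know of no earlier algorithm or lower bound aimed at submodular maximization with the decay chosen at query time.

**Summaries for Unknown Contexts.** Deletion-robust summaries [16], [17] tolerate a bounded number of deletions, whereas a decay function changes the probability of every item. Making the retained items overlap in a small common region is the idea behind the composable core-set lower bound of Indyk et al. [10]. In that bound, each part of the input is summarized in isolation. Fujii [18] studies a related gap between context-dependent and context-independent choices in Bayesian games. In Theorems 3 and 4, the summarizer sees the entire input, and only the query is hidden.

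## VIII. Conclusion

When items share a decay function, or belong to a fixed number of types, core items can be tracked before the decay is chosen. For polynomially bounded $\Phi$, space polynomial in $k$ gives ratio $1/3-\epsilon$, and space $k^{1+\gamma}$ gives a constant ratio for every fixed $\gamma>0$. Space $k^{1+o(1)}$ gives no constant ratio, so the reduction to sliding windows that holds for sums has no counterpart with polylogarithmic overhead.

Three questions remain open. The first is the exact exponent of $\rho$ in Corollary 1. The second is the best ratio in polynomial space, which lies between $1/3$ and $1/2$. The third is whether coverage functions also need a polynomial overhead.
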